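# Subdifferential of the conjugate function, strongly exposed faces and the Radon–Nikodým property

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subdifferential of the conjugate of a lsc convex function with bounded domain is a weak\*\* limit of sets of approximate minimizers. We determine when this approximation holds in norm at one point at least. A closed bounded convex subset of a real Banach space has the Radon–Nikodým property if and only if every proper lsc convex function on it admits such a point. Equivalently, every such function has a linear perturbation satisfying a local error bound, of any order, at one of its minimizers. Uniqueness of the minimizer is not required. We also show that, for every $\varepsilon\in(0,1)$, a space without the Radon–Nikodým property can be renormed so that each slice of the ball contains points at distance greater than $1-\varepsilon$ from any prescribed proper face. Hence, a nonzero space has the Radon–Nikodým property exactly when every equivalent dual norm is strongly subdifferentiable at some nonzero point.

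**Key words.** Conjugate function, strong subdifferentiability, exposed faces, error bounds, Radon–Nikodým property.

**Mathematics Subject Classification (2020):** 46B22, 46B03, 49J52, 49N15.

## 1 Introduction

Our purpose is to identify the sets on which the subdifferential of a conjugate function can always be approached in norm, at one point at least, by primal data. We start from the formulas of Correa and Hantoute [6], which describe $\partial f^*(x^*)\subset X^{**}$ through elements of the Banach space $X$. For a proper lsc convex function $f$ with bounded domain, these give

$$\partial f^*(x^*)=\bigcap_{\varepsilon>0}\overline{(\partial_\varepsilon f)^{-1}(x^*)}^{\,w^{**}}. \tag{1}$$

Here $(\partial_\varepsilon f)^{-1}(x^*)$ is the set of $\varepsilon$-minimizers of $f-x^*$. The formula holds at every $x^*$, but it does not estimate the distance from an $\varepsilon$-minimizer to the limit set. Stability results for convex problems require such an estimate.

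Under the Radon–Nikodým property (RNP), Stegall's principle [20] provides many $x^*$ for which the $\varepsilon$-minimizers shrink in norm to a single point. Classical converses show that this behavior characterizes the RNP (see [4]). They use the uniqueness of the limit point, since they only produce sets without small slices. When the limit may be a set, large slices are no obstruction. For instance, all slices of the unit ball of $L^1[0,1]$ have diameter 2, and yet every nonzero simple function in $L^\infty[0,1]$ strongly exposes a face of that ball. Properties resembling the RNP, with faces in place of points, have been studied in [7, 16].

We prove that uniqueness can be dropped altogether. On every closed bounded convex set without the RNP there is a convex function for which the approximation in (1) fails in norm at every $x^*$. It even fails in every neighborhood of every minimizer of every linear perturbation. The same construction gives convex subsets, and equivalent unit balls, in which no slice is close to a proper exposed face. No separability assumption is made.

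Section 2 contains the characterization of the RNP (Theorem 3), the quantitative results (Theorems 4 and 5) and their consequences. Section 3 compares them with earlier work and indicates the sources of the methods. Theorems 4 and 5 are proved in Section 4.

In what follows, $X$ is a real Banach space with closed unit ball $B_X$, regarded as a subspace of $X^{**}$. Null vectors are written $\theta$. The weak\*\* topology is $\sigma(X^{**},X^*)$, and $\widetilde A$ is the weak\*\* closure of $A$. For $A,B\subset X^{**}$ and $x^*\in X^*$ we put

$$e(A,B):=\sup_{a\in A}d(a,B),\qquad \sigma_A(x^*):=\sup_{a\in A}\langle a,x^*\rangle,\qquad A(x^*):=\{a\in A\mid \langle a,x^*\rangle=\sigma_A(x^*)\},$$

where $d$ is the norm distance. A *slice* of $D\subset X$ is a nonempty set of the form $\{x\in D\mid\langle x,x^*\rangle>\alpha\}$. The indicator function of $D$ is $\mathrm I_D$.

The letter $C$ always denotes a nonempty closed bounded convex subset of $X$. It has the *RNP* if each of its nonempty subsets has slices of arbitrarily small diameter, and $X$ has the RNP if $B_X$ does. If $C$ fails the RNP, then it contains a separable closed convex set whose slices have diameters bounded away from zero [4].

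We write $\Gamma(C)$ for the proper lsc convex functions $f:X\to\mathbb R\cup\{+\infty\}$ with $\operatorname{dom}f\subset C$. For such $f$, the conjugate $f^*(x^*):=\sup_x\{\langle x,x^*\rangle-f(x)\}$ is finite and Lipschitz, and

$$(\partial_\varepsilon f)^{-1}(x^*)=\{x\in X\mid f(x)+f^*(x^*)\le\langle x,x^*\rangle+\varepsilon\}.$$

For $\varepsilon=0$ this set is $(\partial f)^{-1}(x^*)=X\cap\partial f^*(x^*)$.

## 2 Norm approximation of the subdifferential of the conjugate

We use three notions of regularity, none of which requires a subdifferential to be a singleton.

**Definition 1** *(a) A continuous convex function $\varphi$ on $X^*$ is strongly subdifferentiable (SSD) at $x^*$ if*

$$\varphi(x^*+h)-\varphi(x^*)-\varphi'(x^*;h)=o(\|h\|),$$

*where $\varphi'(x^*;h)$ is the one-sided directional derivative.*

*(b) A function $f\in\Gamma(C)$ has a local error bound at $(\bar x,x^*)\in\partial f$ if there are $r>0$ and a nondecreasing function $\psi:[0,\infty)\to[0,\infty]$, positive on $(0,\infty)$, such that*

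$$f(x)-f(\bar x)-\langle x-\bar x,x^*\rangle\ge\psi\big(d(x,(\partial f)^{-1}(x^*))\big)\quad\text{whenever }\|x-\bar x\|\le r.$$

*(c) For a closed bounded convex set $D\subset X$, the face $D(x^*)$ is strongly exposed by $x^*$ if it is nonempty and $d(x_n,D(x^*))\to0$ whenever $x_n\in D$ and $\langle x_n,x^*\rangle\to\sigma_D(x^*)$. It is proper if it differs from $D$.*

We first recall two known results.

**Proposition 1** [6, Theorem 5] *Formula (1) holds for all $f\in\Gamma(C)$ and $x^*\in X^*$.*

The formula in [6] also contains normal cones to sets $L\cap\operatorname{dom}f^*$. They can be omitted here because $\operatorname{dom}f^*=X^*$: to compare support functions in a direction $h$, take $L=\operatorname{lin}\{x^*,h\}$.

**Proposition 2** [20] (see also [15]) *If $C$ has the RNP and $f\in\Gamma(C)$, then there is a dense set of $x^*\in X^*$ for which $f-x^*$ has a minimizer to which all its minimizing sequences converge in norm. At these points $f^*$ is Fréchet differentiable.*

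Our main result is the following characterization.

**Theorem 3** *For a nonempty closed bounded convex set $C\subset X$, the following are equivalent.*

*(i) $C$ has the RNP.*

*(ii) For every $f\in\Gamma(C)$, the function $f^*$ is SSD at some point.*

*(iii) For every $f\in\Gamma(C)$ there is $x^*\in X^*$ such that*

$$\lim_{\varepsilon\downarrow0}e\big((\partial_\varepsilon f)^{-1}(x^*),\partial f^*(x^*)\big)=0. \tag{2}$$

*(iv) Every $f\in\Gamma(C)$ has a local error bound at some point of the graph of $\partial f$.*

*(v) Every closed convex subset of $C$ with more than one point has a proper strongly exposed face.*

It rests on the next theorem, which is proved in Section 4.

**Theorem 4** *Suppose that $C$ fails the RNP.*

*(a) There are $f\in\Gamma(C)$ and positive numbers $\delta$ and $\delta_r$ $(r>0)$ such that, for all $x^*\in X^*$ and $\varepsilon>0$,*

$$e\big((\partial_\varepsilon f)^{-1}(x^*),\partial f^*(x^*)\big)\ge\delta, \tag{3}$$

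*and, for all $\bar x\in(\partial f)^{-1}(x^*)$ and $r>0$,*

$$e\big((\partial_\varepsilon f)^{-1}(x^*)\cap(\bar x+rB_X),\partial f^*(x^*)\big)\ge\delta_r. \tag{4}$$

*(b) There are a closed convex set $D\subset C$ with more than one point and $\delta'>0$ such that $e(S,\partial\sigma_D(x^*))\ge\delta'$ for every slice $S$ of $D$ and every $x^*$ that is not constant on $D$.*

**Proof of Theorem 3.** Assume (i), and let $x^*$ and the minimizer $\bar x$ be given by Proposition 2. Then (ii) holds. So does (iv), with

$$\psi(t):=\inf\{f(x)-f(\bar x)-\langle x-\bar x,x^*\rangle\mid\|x-\bar x\|\ge t\}.$$

Applying Proposition 2 to indicator functions gives (v).

Next we check the familiar fact that (2) holds at every point where $f^*$ is SSD. Since $\partial f^*(x^*)$ is weak\*\* compact and convex, with support function $(f^*)'(x^*;\cdot)$, separation gives

$$d(x,\partial f^*(x^*))=\sup_{\|h\|\le1}\{\langle x,h\rangle-(f^*)'(x^*;h)\}.$$

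If $x\in(\partial_\varepsilon f)^{-1}(x^*)$ and $t>0$, then $\langle x,h\rangle\le t^{-1}(f^*(x^*+th)-f^*(x^*)+\varepsilon)$. Taking $t=\sqrt\varepsilon$ yields (2). Thus (ii) implies (iii).

Finally, suppose that (i) fails. Then (3) contradicts (iii). Since $(\partial f)^{-1}(x^*)\subset\partial f^*(x^*)$, a local error bound together with (4) would give $\psi(\delta_r/2)\le\varepsilon$ for every $\varepsilon>0$. Hence (iv) fails. Theorem 4(b) contradicts (v), because $D(x^*)\subset\partial\sigma_D(x^*)$. ■

**Remark 1** Let $f$ be as in Theorem 4(a), and fix $(\bar x,x^*)\in\partial f$ and $r>0$. By (4) and the Brøndsted–Rockafellar theorem, there are $(x_n,x_n^*)\in\partial f$ with

$$\|x_n-\bar x\|\le2r,\qquad\|x_n^*-x^*\|\to0,\qquad d(x_n,(\partial f)^{-1}(x^*))\ge\delta_r/2 .$$

So $\partial f$ is not metrically subregular at any point of its graph, whatever modulus is allowed.

For unit balls, the separation between slices and faces can be made independent of the space. This is also proved in Section 4.

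**Theorem 5** *Suppose that $X$ fails the RNP, and let $0<\varepsilon<1$. There is an equivalent norm $|\cdot|$ on $X$, with closed unit ball $D$ and dual norm $\sigma_D$, having the following property. For all nonzero $x_1^*,\dots,x_n^*\in X^*$, every slice of $D$ contains a point whose distance from*

$$\operatorname{co}\bigcup_{j=1}^n\big(\partial\sigma_D(x_j^*)\cup-\partial\sigma_D(x_j^*)\big), \tag{5}$$

*measured in the bidual norm of $|\cdot|$, is greater than $1-\varepsilon$.*

The set (5) contains $\theta$, so this distance never exceeds 1. By the Hahn–Banach theorem, each convex subset of the unit sphere lies in $\partial\sigma_D(x^*)$ for some $x^*\ne\theta$. The theorem therefore covers all proper faces of $D$.

Recall that a closed subspace $H$ is *strongly proximinal* if, for every $x\in X$, the set $P_H(x)$ of nearest points is nonempty and $d(y_n,P_H(x))\to0$ whenever $y_n\in H$ and $\|x-y_n\|\to d(x,H)$.

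**Corollary 6** *For $X\neq\{\theta\}$, the following are equivalent.*

*(i) $X$ has the RNP.*

*(ii) For every equivalent norm on $X$, the dual norm is SSD at some nonzero point.*

*(iii) For every equivalent norm, the unit ball has a proper strongly exposed face.*

*(iv) For every equivalent norm, some closed subspace of codimension one is strongly proximinal.*

*(v) There is $c\in(0,1)$ such that the unit ball $D$ of each equivalent norm has a slice contained in $F+cD$, for some convex subset $F$ of its unit sphere.*

**Proof.** Proposition 2, applied to $\mathrm I_D$, shows that (i) implies (ii), (iii) and (v). If (i) fails, then Theorem 5 contradicts (iii), and it contradicts (v) when $\varepsilon<1-c$. It also shows that (2) fails for $f=\mathrm I_D$ at every $x^*\ne\theta$, since $(\partial_\varepsilon\mathrm I_D)^{-1}(x^*)$ always contains a slice. By the proof of Theorem 3, $\sigma_D$ is not SSD at any of these points. Finally, for $x^*\ne\theta$, the subspace $\ker x^*$ is strongly proximinal exactly when the dual norm is SSD at $x^*$ [11]. So (ii) and (iv) are equivalent. ■

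The examples can be taken close to any given norm, and the function can be taken continuous.

**Corollary 7** *Suppose that $X$ fails the RNP. Then every equivalent norm on $X$ is a limit, uniformly on bounded sets, of equivalent norms whose dual norms are SSD only at $\theta$. Moreover, there is a continuous convex function on $X$ whose conjugate is finite, continuous and nowhere SSD.*

**Proof.** The remainder in Definition 1(a) is nonnegative and additive in $\varphi$. Hence a sum can be SSD at a point only if both terms are. If $N$ is any equivalent dual norm and $D$ is given by Theorem 5, the dual norms $N+\lambda\sigma_D$, $\lambda\downarrow0$, prove the first assertion. For the second, take the inf-convolution of the function $f$ in Theorem 4(a) with $\frac12\|\cdot\|^2$. Its conjugate is $f^*+\frac12\|\cdot\|^2$. ■

## 3 Remarks and comparison with earlier work

**Remark 2** The identity

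$$\partial f^*(x^*)=\overline{X\cap\partial f^*(x^*)}^{\,w^{**}} \tag{6}$$

is obtained in [6, Remark 5] when $f^*$ is finite and continuous somewhere for a topology compatible with the pair $(X,X^*)$. Its relation to the continuity of $\varepsilon\mapsto X\cap\partial_\varepsilon f^*(x^*)$ is studied in [5]. By (1), it holds whenever the $\varepsilon$-minimizers of $f-x^*$ approach the exact minimizers uniformly in norm. Dense validity of identities like (6) underlies the integration results of [7] and the Faces Radon–Nikodým property of Salas [16].

Theorem 3 shows that the norm version of such face properties is exactly the RNP, even when it is required at a single point for each function. We do not characterize the validity of the weaker identity (6).

**Remark 3** Strong subdifferentiability of norms was studied systematically by Franchetti and Payá [9]. The closest predecessor of Corollary 6 is due to Godefroy, Montesinos and Zizler [12]: a separable space $Z$ with nonseparable dual has an equivalent norm that is SSD only at the origin. When $Z=X^*$, their theorem does not provide a dual norm, and no hypothesis on the isomorphism class of $X^*$ can decide whether one exists. Indeed, $c_0$ fails the RNP, whereas Bourgain and Delbaen [2] constructed a space with the RNP whose dual is isomorphic to $\ell_1$. By Corollary 6 these two preduals behave in opposite ways. Weak\* lower semicontinuity is therefore an essential constraint in our construction.

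**Remark 4** Schachermayer, Sersouri and Werner [18] renormed every space without the RNP so that all slices of the ball have diameter at least $1-\varepsilon$. Theorem 5 contains this statement: choose a face meeting the given slice. A recent characterization of the RNP through almost preserved extreme points is given in [1], and a proposed improvement of $1-\varepsilon$ to diameter 2 is reported in the introduction of [13]. Neither large slices nor the absence of such points excludes strongly exposed faces. The ball of $L^1[0,1]$ has only slices of diameter 2 and no almost preserved extreme points [1], but its dual norm is SSD on a dense set.

**Remark 5** The proof has two cases. In the first, some convex subset has no small relatively weakly open subsets. A quadratic perturbation then makes the faces small while the slices stay large. This use of strict convexity follows the ideas of Deville, Godefroy, Hare and Zizler [8].

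That method cannot suffice. There are spaces with the point of continuity property which fail the RNP [3]. In such a space every strictly convex ball has denting points, by [14], so the norm in Theorem 5 must have nontrivial faces. The second case handles this situation. It combines a Cantor scheme in the manner of Stegall [19] with Bourgain's lemma on convex combinations of slices (see [10]). The use of small convex combinations in non-dentable sets follows Schachermayer [17]. We then couple infinitely many pieces of the resulting compact set by a strictly supermodular function. The standard exchange argument (see [21]) shows that the maximizers of every linear perturbation form a chain, and this allows us to separate all faces from all slices.

## 4 Proofs of Theorems 4 and 5

In this section, topological terms in a bidual space refer to the weak\*\* topology, while diameters and distances refer to the norm. We use two standard facts about a nonempty compact set $A\subset Y^{**}$, where $Y$ is $X$ or $X\times\mathbb R$.

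**(F1)** $\partial\sigma_A(y^*)=\overline{\operatorname{co}}^{w^{**}}A(y^*)$. Equivalently, $\sigma_A'(y^*;h)=\max_{a\in A(y^*)}\langle a,h\rangle$.

**(F2)** If $\sigma_A$ is weak\* lsc, then the closed bounded convex set $D:=Y\cap\overline{\operatorname{co}}^{w^{**}}A$ satisfies $\sigma_D=\sigma_A$. In particular, $A\subset\widetilde D$.

Both theorems will follow from the next proposition. For $M\subset X^{**}\times\mathbb R$, recall that $M(x^*,t)$ is the set of points $(m,s)\in M$ maximizing $\langle m,x^*\rangle+ts$.

**Proposition 8** *Suppose that $C$ fails the RNP, and let $0<\gamma<1$. There is a nonempty compact set $M\subset\widetilde C\times[1,2]$ with the following properties.*

**(M1)** *$\sigma_M$ is weak\* lsc on $X^*\times\mathbb R$.*

**(M2)** *For each $\eta>0$ there is $R_\eta>0$ such that, for every finite set $T\subset X^*\times(0,\infty)$ and every nonempty relatively open set $O\subset M$, some $h\in R_\eta B_{X^*}$ satisfies*

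$$\begin{aligned}
|\langle m,h\rangle|&\le1&&\text{for all }(m,s)\in M,\\
\langle m,h\rangle&>1-\gamma&&\text{for some }(m,s)\in O,\\
|\langle m,h\rangle|&\le\eta&&\text{for all }(m,s)\in M(x^*,t),\ (x^*,t)\in T.
\end{aligned}$$

Its proof occupies Lemmas 9–14. The first two are elementary.

**Lemma 9** *Let $A\subset Y^{**}$ be nonempty and compact. Suppose that $\operatorname{co}O$ is at distance zero from $Y$ for every nonempty relatively open $O\subset A$. Then $\sigma_A$ is weak\* lsc.*

**Proof.** Let $y_\alpha^*\to y^*$ weak\* in $rB_{Y^*}$, and let $\varepsilon>0$. Apply the hypothesis to $O=\{a\in A\mid\langle a,y^*\rangle>\sigma_A(y^*)-\varepsilon\}$. We obtain $a\in\operatorname{co}O$ and $y\in Y$ with $\|a-y\|<\varepsilon$. Then

$$\liminf_\alpha\sigma_A(y_\alpha^*)\ge\langle y,y^*\rangle-\varepsilon r\ge\sigma_A(y^*)-\varepsilon-2\varepsilon r .$$

So the convex sublevel sets of $\sigma_A$ meet each closed ball in a weak\* closed set. The Krein–Šmulian theorem concludes the proof. ■

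**Lemma 10** *Let $Z$ be a Banach space and let a bounded set $W\subset Z^*$ carry a topology at least as fine as the weak\* topology. Suppose that its nonempty open subsets have diameter greater than $3\delta>0$. Then $e(U,E)>\delta$ for every nonempty open $U\subset W$ and every finite-dimensional subspace $E\subset Z^*$.*

**Proof.** Otherwise, as bounded subsets of $E$ are totally bounded, $U$ is covered by finitely many closed balls of radius $3\delta/2$. These are weak\* closed, so one of them contains a nonempty open subset of $U$. This contradicts the hypothesis. ■

We shall use this lemma together with the duality formula

$$d(u,E)=\sup\{\langle u,h\rangle\mid h\in B_Z,\ \langle v,h\rangle=0\text{ for all }v\in E\}, \tag{7}$$

which holds because $E$ is weak\* closed.

To prove Proposition 8 we may replace $C$ by a closed convex subset. In Lemmas 11–14 we therefore assume that $C$ is separable and that all its slices have diameter at least $4\delta>0$. One of the following alternatives holds.

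**(I)** There is a nonempty convex set $W\subset C$ whose nonempty relatively weakly open subsets have diameters bounded away from zero.

**(II)** Every nonempty convex subset of $C$ has nonempty relatively weakly open subsets of arbitrarily small diameter.

**Lemma 11** *Proposition 8 holds in case (I).*

**Proof.** Choose $(z_n^*)\subset B_{X^*}$ with $\|x\|=\sup_n|\langle x,z_n^*\rangle|$ on $\operatorname{lin}C$, and let $Z$ be its closed linear span. For $u\in X^{**}$, write $\hat u\in Z^*$ for its restriction to $Z$. This map is isometric on $\operatorname{lin}C$. Put

$$\rho:=\inf_{U,E}\ \sup_{u\in U}d(\hat u,E),$$

where $U$ runs over the nonempty relatively weakly open subsets of $W$, and $E$ over the finite-dimensional subspaces of $Z^*$. Lemma 10 gives $\rho>0$. Choose $U_0,E_0$ such that

$$\rho\le\rho_0:=\sup_{u\in U_0}d(\hat u,E_0)<\frac{\rho}{1-\gamma}.$$

By shrinking $U_0$, we may suppose that it is convex. Define

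$$g(u):=2-c\sum_{n\ge1}2^{-n}\langle u,z_n^*\rangle^2,\qquad M:=\{(u,g(u))\mid u\in\widetilde{U_0}\},$$

with $c>0$ so small that $g\ge1$ on $\widetilde C$. The function $g$ is continuous on $\widetilde C$. Hence $M$ is compact, and its points with $u\in U_0$ are dense in it. Lemma 9 gives (M1).

Let $T$ and $O$ be as in (M2). Suppose that $u$ and $v$ both maximize $x^*+tg$ on the convex set $\widetilde{U_0}$, where $t>0$. Comparison with their midpoint gives $\langle u-v,z_n^*\rangle=0$ for all $n$, that is, $\hat u=\hat v$. Therefore

$$E:=E_0+\operatorname{lin}\{\hat m\mid(m,s)\in M(x^*,t),\ (x^*,t)\in T\}$$

is finite-dimensional.

The set $\{u\in U_0\mid(u,g(u))\in O\}$ is nonempty and relatively weakly open in $W$. It thus contains a point $u$ with $d(\hat u,E)>(1-\gamma)\rho_0$. By (7), there is $h\in Z$ annihilated by $E$, with $\|h\|\le1/\rho_0$ and $\langle u,h\rangle>1-\gamma$. Since $E_0\subset E$, we have $|h|\le1$ on $U_0$, hence on $\widetilde{U_0}$. Also, $h$ vanishes at all the maximizers associated with $T$. This proves (M2) with $R_\eta=1/\rho_0$. ■

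In the next three lemmas we assume (II). Let $K_0$ be the closure of the set of extreme points of $\widetilde C$. We need the following form of Bourgain's lemma.

**Lemma 12** *Let $U\subset K_0$ be nonempty and relatively open. Then $\operatorname{diam}U\ge4\delta$. Moreover, for every $\varepsilon>0$ there are nonempty relatively open sets $U_1,\dots,U_p\subset U$, convex weights $\mu_1,\dots,\mu_p$ and $x\in X$ such that*

$$\sum_{i=1}^p\mu_iU_i\subset x+\varepsilon B_{X^{**}}. \tag{8}$$

**Proof.** The set $U$ contains an extreme point of $\widetilde C$. Choquet's lemma gives $x^*\in X^*$ and $\alpha\in\mathbb R$ with

$$\emptyset\ne K_0\cap\{x^*>\alpha\}\subset U.$$

After scaling, $\sigma_C(x^*)=\alpha+1$. Let $\Delta:=\operatorname{diam}C$, fix $0<\beta<1$, and put $H:=\{u\in X^{**}\mid\langle u,x^*\rangle>\alpha+1-\beta\}$.

Consider a convex combination $\sum_i\lambda_ik_i\in H$ of points of $K_0$. Set $I:=\{i\mid\langle k_i,x^*\rangle>\alpha\}$ and $\lambda_I:=\sum_{i\in I}\lambda_i$. Then $k_i\in U$ for $i\in I$, and $\lambda_I>1-\beta$. Consequently,

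$$\Big\|\sum_i\lambda_iu_i-\sum_{i\in I}\frac{\lambda_i}{\lambda_I}u_i\Big\|\le\beta\Delta\quad\text{for every choice of }u_i\in K_0. \tag{9}$$

By the Krein–Milman theorem, each point of the slice $C\cap H$ is a limit of such convex combinations. Hence

$$C\cap H\subset\overline{\operatorname{co}}^{w^{**}}U+\beta\Delta B_{X^{**}}.$$

This gives $4\delta\le\operatorname{diam}U+2\beta\Delta$, and the first assertion follows as $\beta\downarrow0$.

Now apply (II) to $C\cap H$. There is an open set $V\subset H$ such that $V\cap C$ is nonempty and has diameter less than $\beta$. For $x\in V\cap C$ we have $V\cap\widetilde C\subset x+\beta B_{X^{**}}$, because $V\cap C$ is dense in $V\cap\widetilde C$.

Choose a convex combination $\sum_i\lambda_ik_i\in V$ of points of $K_0$. Then choose relatively open neighborhoods $U_i$ of $k_i$ in $K_0$ with $\sum_i\lambda_iU_i\subset V$, and with $U_i\subset U$ for $i\in I$. By (9),

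$$\sum_{i\in I}\frac{\lambda_i}{\lambda_I}U_i\subset x+\beta(1+\Delta)B_{X^{**}}.$$

This is (8) for small $\beta$. ■

Inclusion (8) survives when the sets $U_i$ are shrunk. We can therefore separate these sets by functionals and still keep a convex combination of them close to $X$.

**Lemma 13** *There are a compact set $K\subset\widetilde C$, pairwise disjoint nonempty clopen subsets $K_1,K_2,\dots$ of $K$, and a continuous function $\xi:K\to[0,1]$, such that every nonempty relatively open $O\subset K$ has the following properties.*

*(a) $\xi$ is not constant on $O$.*

*(b) $\operatorname{co}O$ is at distance zero from $X$.*

*(c) For every $\beta>0$ there is $h\in\delta^{-1}B_{X^*}$ such that $|h|\le1$ on $K$, $h=1$ at some point of $O$, and $|h|\le\beta$ on $K\setminus O$.*

**Proof.** We construct finite families $\mathcal U_n$ of nonempty relatively open subsets of $K_0$, starting with $\mathcal U_0=\{K_0\}$.

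Given $\mathcal U_{n-1}$, apply Lemma 12 with $\varepsilon=1/n$ to each of its members $U$, and call the resulting sets the children of $U$. Adding a child of weight zero if necessary, we may assume that there are at least two. Shrink them so that their closures lie in $U$. List the children of all members of $\mathcal U_{n-1}$, with possible repetitions, as $V_1,\dots,V_q$.

For $j=1,\dots,q$ in turn, do the following. Pick $v_i\in V_i$ for each $i\ne j$. Lemmas 10 and 12, together with (7), give $v_j\in V_j$ and $h_j\in B_{X^*}$ such that $\langle v_j,h_j\rangle>\delta$ and $\langle v_i,h_j\rangle=0$ for $i\ne j$. Replace $V_j$ by $V_j\cap\{h_j>\delta\}$, and each other $V_i$ by $V_i\cap\{|h_j|<\delta/(n+1)\}$. All these sets remain nonempty.

The final sets form $\mathcal U_n$. They satisfy

$$h_j\ge\delta\ \text{ on }\widetilde{V_j},\qquad|h_j|\le\frac{\delta}{n+1}\ \text{ on }\widetilde{V_i}\quad(i\ne j). \tag{10}$$

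In particular, their closures are pairwise disjoint. Since closed balls are weak\*\* closed, the closures of the children of each parent satisfy (8) with $\varepsilon=1/n$.

The compact set $\bigcap_n\bigcup_{U\in\mathcal U_n}\widetilde U$ meets $\widetilde U$ for every $U\in\bigcup_n\mathcal U_n$. By compactness and Zorn's lemma, it has a minimal closed subset $K$ with the same property. Call $K\cap\widetilde U$, for $U\in\mathcal U_n$, a *cell of level $n$*. The cells of each level form a finite clopen partition of $K$, and each cell contains at least two cells of the next level. We can thus choose pairwise disjoint cells $K_1,K_2,\dots$.

If $O\subset K$ is nonempty and open, minimality shows that $K\setminus O$ misses some cell. So $O$ contains cells of all sufficiently large levels.

Enumerate the cells as $A_1,A_2,\dots$ and put $\xi:=\sum_j2\cdot3^{-j}\mathbf 1_{A_j}$. This continuous function takes different values at points of disjoint cells, which gives (a).

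For (b), take a cell of level $n-1$ inside $O$ and choose one point in each of its subcells of level $n$. By (8), a convex combination of these points is within $1/n$ of $X$.

For (c), take a cell $K\cap\widetilde{V_j}\subset O$ of level $n\ge1$, with $1/(n+1)\le\beta$. By (10), $h:=h_j/\max_K|h_j|$ has the required properties. ■

**Lemma 14** *Proposition 8 holds in case (II).*

**Proof.** For $k=(k_i)$ in the compact product $\Omega:=\prod_{i\ge1}K_i$, define

$$m(k):=\sum_i2^{-i}k_i\in\widetilde C,\qquad\tau(k):=\sum_i2^{-i}\xi(k_i),\qquad g(k):=1+\tau(k)^2 .$$

These maps are continuous, so $M:=\{(m(k),g(k))\mid k\in\Omega\}$ is a compact subset of $\widetilde C\times[1,2]$. If $O\subset M$ is nonempty and open, its preimage contains a product $\prod_iO_i$ of nonempty open sets $O_i\subset K_i$.

*Property (M1).* Fix $N$, and fix $k_i\in O_i$ for $i>N$. The projection of $\operatorname{co}O$ on $X^{**}$ contains

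$$\sum_{i\le N}2^{-i}\operatorname{co}O_i+\sum_{i>N}2^{-i}k_i .$$

By Lemma 13(b), this set is at distance at most $2^{-N}\sup_{x\in C}\|x\|$ from $X$. Hence $\operatorname{co}O$ is at distance zero from $X\times\mathbb R$, and Lemma 9 applies.

*The maximizers.* Fix $x^*\in X^*$ and $t>0$. Let $P\subset\Omega$ be the compact set of maximizers of $\langle m(\cdot),x^*\rangle+tg$. We claim that there are no $k,l\in P$ and indices $i,j$ with

$$\xi(k_i)<\xi(l_i),\qquad\xi(k_j)>\xi(l_j). \tag{11}$$

Suppose that there are. Form $k^+,k^-\in\Omega$ by arranging each pair $k_n,l_n$ as $k_n^+,k_n^-$ with $\xi(k_n^+)\ge\xi(k_n^-)$. Then

$$m(k^+)+m(k^-)=m(k)+m(l),\qquad\tau(k^+)+\tau(k^-)=\tau(k)+\tau(l).$$

By (11), $\tau(k^+)>\max\{\tau(k),\tau(l)\}$. Therefore

$$g(k^+)+g(k^-)-g(k)-g(l)=2\big(\tau(k^+)-\tau(k)\big)\big(\tau(k^+)-\tau(l)\big)>0 .$$

This contradicts the maximality of $k$ and $l$.

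It follows that, for $i\ne j$, the projection of $P$ on $K_i\times K_j$ is closed and nowhere dense. Indeed, by Lemma 13(a), every nonempty open rectangle contains two points related as in (11).

*Property (M2).* Given $\eta>0$, choose an integer $N>2/\eta$ and $0<\omega\le\eta/4$ with $(1-\omega)/(1+\omega)>1-\gamma$. Let $T$ and $O$ be given, and take $\prod_iO_i$ as above.

Only finitely many nowhere dense projections arise from the points of $T$ and the pairs $i<j\le N$. By shrinking $O_1,\dots,O_N$ finitely many times, we may suppose that each $O_i\times O_j$ misses the corresponding projections. Thus:

$$\text{a maximizer }k\text{ associated with }T\text{ has }k_i\in O_i\text{ for at most one }i\le N. \tag{12}$$

For $i\le N$, let $h_i$ be given by Lemma 13(c) for the set $O_i$ and $\beta=2^{-N}\omega$. Put

$$h_0:=\frac1N\sum_{i=1}^N2^ih_i .$$

Since $|h_i|\le\beta$ on $K_n$ for $n\ne i$, we have

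$$\Big|\langle m(k),h_0\rangle-\frac1N\sum_{i=1}^N\langle k_i,h_i\rangle\Big|\le\omega\qquad\text{for all }k\in\Omega .$$

Consequently, $|\langle m(k),h_0\rangle|\le1+\omega$ on $\Omega$, and $\langle m(k),h_0\rangle\ge1-\omega$ for some $k\in\prod_iO_i$. By (12), every maximizer associated with $T$ satisfies

$$|\langle m(k),h_0\rangle|\le\frac1N+\beta+\omega\le\eta .$$

So $h:=h_0/(1+\omega)$ satisfies (M2) with $R_\eta=2^N/\delta$, a constant independent of $T$ and $O$. ■

Proposition 8 is now proved, and we turn to the theorems.

**Proof of Theorem 4(a).** Take $M$ from Proposition 8 with $\gamma=1/2$. Let $G:=(X\times\mathbb R)\cap\overline{\operatorname{co}}^{w^{**}}M$. By (M1) and (F2), $G$ is a nonempty closed convex subset of $C\times[1,2]$ with $\sigma_G=\sigma_M$ and $M\subset\widetilde G$. Define

$$f(x):=\inf\{-s\mid(x,s)\in G\}.$$

This function is proper and convex, and it is lsc because $G$ is closed and $[1,2]$ is compact. So $f\in\Gamma(C)$, and $f^*=\sigma_M(\cdot,1)$.

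Fix $x^*\in X^*$ and $\varepsilon,\eta>0$. Apply (M2) with $T=\{(x^*,1)\}$ and

$$O=\{(m,s)\in M\mid\langle m,x^*\rangle+s>f^*(x^*)-\varepsilon\}.$$

We obtain $h\in R_\eta B_{X^*}$. By (F1), $(f^*)'(x^*;\pm h)\le\eta$, so

$$|\langle a,h\rangle|\le\eta\quad\text{for all }a\in\partial f^*(x^*). \tag{13}$$

Since $M\subset\widetilde G$, there is $(y,s)\in G$ with $\langle y,x^*\rangle+s>f^*(x^*)-\varepsilon$ and $\langle y,h\rangle>1/2$. The first inequality gives $y\in(\partial_\varepsilon f)^{-1}(x^*)$. With $\eta=1/4$, we obtain (3) with the constant $1/(4R_{1/4})$.

Now let $\bar x\in(\partial f)^{-1}(x^*)$ and $r>0$. Put $\lambda:=\min\{1,r/\operatorname{diam}C\}$, and choose $h$ and $y$ as above with $\eta=\lambda/8$. By convexity,

$$x:=(1-\lambda)\bar x+\lambda y\in(\partial_\varepsilon f)^{-1}(x^*)\cap(\bar x+rB_X).$$

Applying (13) to $\bar x$ gives $\langle x,h\rangle\ge3\lambda/8$. Applying it again to an arbitrary point of $\partial f^*(x^*)$ gives (4), with $\delta_r=\lambda/(4R_{\lambda/8})$. ■

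To pass from functions to sets, we replace the variable $t$ by a support function.

**Lemma 15** *Let $M$ and $\gamma$ be as in Proposition 8, and put $R:=R_\gamma$. Let $Q\subset X$ be closed and convex, with $\theta\in Q\subset\frac{\gamma}{2R}B_X$. Then*

$$A:=\{m+sb\mid(m,s)\in M,\ b\in\widetilde Q\}$$

*is compact and $\sigma_A$ is weak\* lsc. Moreover, suppose that $\sigma_Q(x_j^*)>0$ for $j=1,\dots,n$, and that $\alpha<\sigma_A(y^*)$. Then there are $h\in RB_{X^*}$ and $a\in A$ such that*

$$\langle a,y^*\rangle>\alpha,\qquad\langle a,h\rangle>1-2\gamma,\qquad|h|\le1+\gamma\ \text{ on }A,\qquad|h|\le2\gamma\ \text{ on }\bigcup_jA(x_j^*).$$

**Proof.** The set $A$ is a continuous image of $M\times\widetilde Q$. As $s>0$ on $M$,

$$\sigma_A(x^*)=\sigma_M(x^*,\sigma_Q(x^*))=\sup_{b\in Q}\sigma_M(x^*,\langle b,x^*\rangle). \tag{14}$$

The last expression is weak\* lsc by (M1), because $Q\subset X$.

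Choose $b_0\in\widetilde Q(y^*)$. Apply (M2) with $\eta=\gamma$ and

$$T=\{(x_j^*,\sigma_Q(x_j^*))\mid j\le n\},\qquad O=\{(m,s)\in M\mid\langle m+sb_0,y^*\rangle>\alpha\}.$$

The set $O$ is nonempty by (14). The same identity shows that $m+sb\in A(x_j^*)$ implies $(m,s)\in M(x_j^*,\sigma_Q(x_j^*))$. All the estimates now follow, since $|\langle sb,h\rangle|\le\gamma$ for $s\in[1,2]$ and $b\in\widetilde Q$. ■

**Proof of Theorem 4(b).** We may assume that $C$ is separable, with a dense sequence $(c_n)$. After a translation, $\sum_n2^{-n}c_n=\theta$. Then $\theta\in C$, and $\sigma_C(x^*)>0$ unless $x^*$ vanishes on $C$.

Apply Lemma 15 with $\gamma=1/5$ and $Q=\kappa C$, where $0<\kappa\le1/2$ is sufficiently small. Then $A\subset2\widetilde C$. By (F2), there is a closed convex set $D\subset C$ with $\sigma_D=\frac12\sigma_A$ and $\frac12A\subset\widetilde D$.

Let $S=\{x\in D\mid\langle x,y^*\rangle>\alpha/2\}$ be a slice, and suppose that $\sigma_C(x^*)>0$. Lemma 15, (F1) and the inclusion $\frac12A\subset\widetilde D$ give $h\in RB_{X^*}$ and $x\in S$ with

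$$\langle x,h\rangle>\tfrac3{10},\qquad|h|\le\tfrac15\ \text{ on }\partial\sigma_D(x^*).$$

Thus $e(S,\partial\sigma_D(x^*))\ge1/(10R)$. This covers every $x^*$ that is not constant on $D$. Since $C\ne\{\theta\}$, at least one functional satisfies $\sigma_C(x^*)>0$, and the estimate for it shows that $D$ is not a singleton. ■

**Proof of Theorem 5.** Apply Proposition 8 to $C=B_X$ with $\gamma=\varepsilon/5$. Then apply Lemma 15 with $Q=\kappa B_X$, where $\kappa=\gamma/(2R)$. The function

$$\sigma_{A\cup-A}(x^*)=\max_{(m,s)\in M}\{|\langle m,x^*\rangle|+\kappa s\|x^*\|\}$$

is a weak\* lsc norm lying between $\kappa\|\cdot\|$ and $(1+2\kappa)\|\cdot\|$. It is therefore the dual norm $\sigma_D$ of an equivalent norm on $X$ with ball $D$, and $A\subset\widetilde D$.

Let $S=\{x\in D\mid\langle x,y^*\rangle>\alpha\}$ be a slice. The set (5) is symmetric, so we may replace $S$ by $-S$ if necessary and assume that $\alpha<\sigma_A(y^*)$. Use Lemma 15 with the $2n$ functionals $\pm x_j^*$. We obtain $h$ with $\sigma_D(h)\le1+\gamma$ and, since $A\subset\widetilde D$, a point $x\in S$ with $\langle x,h\rangle>1-2\gamma$.

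The maximizers of $x_j^*$ on $A\cup-A$ belong to $A(x_j^*)\cup-A(-x_j^*)$. By (F1), $|h|\le2\gamma$ on $\partial\sigma_D(x_j^*)$, hence on the set (5). In the new norm, the distance from $x$ to that set is therefore greater than

$$\frac{1-4\gamma}{1+\gamma}>1-5\gamma=1-\varepsilon .\qquad■$$

## References

[1] Aliaga, R. J., García-Lirola, L. C., Guerrero-Viu, J., Raja, M., Rueda Zoca, A. *Almost preserved extreme points*, arXiv:2510.21234 (2025).

[2] Bourgain, J., Delbaen, F. *A class of special $\mathcal L_\infty$ spaces*, Acta Math. 145 (1980), 155–176.

[3] Bourgain, J., Rosenthal, H. P. *Geometrical implications of certain finite dimensional decompositions*, Bull. Soc. Math. Belg. Sér. B 32 (1980), 57–82.

[4] Bourgin, R. D. *Geometric aspects of convex sets with the Radon–Nikodým property*, Lecture Notes in Mathematics 993, Springer, Berlin, 1983.

[5] Chakrabarty, A. K., Shunmugaraj, P., Zălinescu, C. *Continuity properties for the subdifferential and ε-subdifferential of a convex function and its conjugate*, J. Convex Anal. 14 (2007), 479–514.

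[6] Correa, R., Hantoute, A. *Subdifferential of the conjugate function in general Banach spaces*, TOP 20 (2012), 328–346.

[7] Correa, R., Hantoute, A., Salas, D. *Integration of nonconvex epi-pointed functions in locally convex spaces*, J. Convex Anal. 23 (2016), 511–530.

[8] Deville, R., Godefroy, G., Hare, D., Zizler, V. *Differentiability of convex functions and the convex point of continuity property in Banach spaces*, Israel J. Math. 59 (1987), 245–255.

[9] Franchetti, C., Payá, R. *Banach spaces with strongly subdifferentiable norm*, Boll. Un. Mat. Ital. B (7) 7 (1993), 45–70.

[10] Ghoussoub, N., Godefroy, G., Maurey, B., Schachermayer, W. *Some topological and geometrical structures in Banach spaces*, Mem. Amer. Math. Soc. 70 (1987), no. 378.

[11] Godefroy, G., Indumathi, V. *Strong proximinality and polyhedral spaces*, Rev. Mat. Complut. 14 (2001), 105–125.

[12] Godefroy, G., Montesinos, V., Zizler, V. *Strong subdifferentiability of norms and geometry of Banach spaces*, Comment. Math. Univ. Carolin. 36 (1995), 493–502.

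[13] Hamad, S. *A selection criterion for Daugavet renormings*, arXiv:2612.37719 (2026).

[14] Lin, B.-L., Lin, P.-K., Troyanski, S. L. *Characterizations of denting points*, Proc. Amer. Math. Soc. 102 (1988), 526–528.

[15] Phelps, R. R. *Convex functions, monotone operators and differentiability*, Lecture Notes in Mathematics 1364, Springer, Berlin, 1989.

[16] Salas, D. *Convex smooth-like properties and Faces Radon–Nikodým property in Banach spaces*, Studia Math. 240 (2018), 213–253.

[17] Schachermayer, W. *The Radon–Nikodým property and the Krein–Milman property are equivalent for strongly regular sets*, Trans. Amer. Math. Soc. 303 (1987), 673–687.

[18] Schachermayer, W., Sersouri, A., Werner, E. *Moduli of non-dentability and the Radon–Nikodým property*, Israel J. Math. 65 (1989), 225–256.

[19] Stegall, C. *The Radon–Nikodym property in conjugate Banach spaces*, Trans. Amer. Math. Soc. 206 (1975), 213–223.

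[20] Stegall, C. *Optimization of functions on certain subsets of Banach spaces*, Math. Ann. 236 (1978), 171–176.

[21] Topkis, D. M. *Minimizing a submodular function on a lattice*, Oper. Res. 26 (1978), 305–321.
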